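# Order Independence and the Rate of Absolutely Expedient Learning

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An absolutely expedient reward-penalty algorithm that does not depend on the order of its observations is shown to ignore every failure. Polynomial lower bounds on the regret of order independent, absolutely expedient algorithms are derived. For two coins, and for reward-penalty algorithms in detailed balance with any number of coins, the bounds are attained up to a constant factor by Pólya's urn.

## 1. INTRODUCTION

Two demands are often made of a rule for choosing among coins of unknown bias. In learning automata theory and in economics one asks for *absolute expediency*: whatever the biases, the probability of success should improve in conditional expectation at every toss [1–4]. In statistics one asks that the rule depend on the data only through the numbers of successes and failures, since their order carries no information about the biases. In mathematical psychology this second demand appears as commutativity of the learning operators [5, 6].

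Meybodi and Lakshmivarahan [1] constructed absolutely expedient algorithms that can learn from failure alone as well as from success alone. We ask whether this symmetry survives the second demand, and how fast an algorithm meeting both demands can learn. The symmetry disappears: a reward-penalty algorithm meeting both demands never reacts to a failure. Learning is also slow. With two coins of success probabilities $d_1>d_2$, every algorithm that meets both demands and never discards a coin has regret at least a constant times $n^{d_2/d_1}$ after $n$ tosses. This order is attained. We prove corresponding bounds, coin by coin, for reward-penalty algorithms with any number of coins.

Either demand alone costs little. Thompson sampling uses only the counts and has regret $O(\log n)$ [8], the best possible order [7]. The algorithm of Denisov and Walton [9] is absolutely expedient, and they obtain regret $O(\log n\log\log n)$ without knowledge of the biases. Polynomial behavior has been established for particular algorithms, notably reinforced urns [10–12], where the exponent $d_2/d_1$ is familiar, and softmax policy gradient with too large a step [13]. To our knowledge, no lower bound beyond that of [7] was known for the class considered here.

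For identical coins our algorithms generate conditionally identically distributed sequences [14], whose relation to exchangeability is well understood [14, 15]. The two-coin case of Theorem 1 reduces to the classical fact that an infinite exchangeable sequence cannot be negatively correlated [16]. For more coins exchangeability can fail, and we use the coupling by a single extra particle that is standard for particle systems [17]. The use of subregular functions follows Norman [18] and [1]. The main new ingredient is the function in Section 4, which records what the algorithm would now be doing had one coin succeeded less often.

Section 2 states the problem. The role of failure is settled in Section 3. The lower bounds are derived in Section 4 and matched in Section 5.

## 2. LEARNING ALGORITHM AND STATEMENT OF PROBLEM

At each stage $k=0,1,\ldots$ one of $M\ge2$ coins is tossed, coin $i$ being chosen with probability $P_i(k)$. It gives a success with unknown probability $d_i$ and a failure with probability $c_i=1-d_i$. The vector $D=(d_1,\ldots,d_M)$ is *admissible* if its entries are distinct and lie in $(0,1)$. Once $D$ is fixed, we number the coins so that

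$$d_1>d_2>\cdots>d_M .$$

Let $S_M$ be the unit simplex, $S_M^0$ its interior, and $e_i$ the $i$th unit vector. Put $p=P(0)$ and

$$\eta(k)=\sum_i d_iP_i(k),\qquad N_j(n)=\sum_{k=0}^{n-1}E[P_j(k)],\qquad R(n)=\sum_j(d_1-d_j)N_j(n).$$

Thus $N_j(n)$ is the expected number of tosses of coin $j$, and $R(n)$ is the *regret*.

A *learning algorithm* assigns a vector in $S_M$ to every finite history of choices and outcomes. Let $s_i(k)$ and $f_i(k)$ count the successes and failures of coin $i$ before stage $k$, and write $|s|=\sum_i s_i$.

DEFINITION 1. An algorithm is *order independent* if $P(k)=P(s(k),f(k))$ for some function $P(s,f)$.

No continuity is assumed, and dependence on $k=|s|+|f|$ is allowed. An algorithm of the kind studied in [1] is order independent if its updating operators commute.

DEFINITION 2. An order independent algorithm

(a) is *absolutely expedient* if, at every $(s,f)$ and for every admissible $D$, whatever the ranking of its entries,

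$$D\cdot\sum_iP_i(s,f)\big[d_iP(s+e_i,f)+c_iP(s,f+e_i)\big]\ \ge\ D\cdot P(s,f);\tag{1}$$

(b) is of *reward-penalty type* if

$$P_j(s+e_i,f)\le P_j(s,f)\le P_j(s,f+e_i)\qquad(j\ne i);\tag{2}$$

(c) has *step length at most* $\theta$ if

$$P_j(s+e_i,f)\ge(1-\theta)P_j(s,f)\qquad(j\neq i);$$

(d) is in *detailed balance* if

$$P_i(s,f)P_j(s+e_i,f)=P_j(s,f)P_i(s+e_j,f)\qquad(j\ne i).\tag{3}$$

REMARK 1. Condition (1) says that $\eta(k)$ is a submartingale. Strict inequality is not required, so strong absolute expediency [1] is included. Conditions (b) and (c) are built into the scheme of [1], where $\theta$ is the step length parameter. Condition (d) says that (S.1) of [1] holds term by term, as it does in the example given there.

STATEMENT OF PROBLEM. We wish to determine what use an order independent, absolutely expedient algorithm can make of failures, and how small its regret can be.

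## 3. THE ROLE OF FAILURE

We begin with the known necessary conditions for absolute expediency [1, 3, 4], in the form that we need.

PROPOSITION 1. *If (1) holds at $(s,f)$ for all admissible $D$, then*

$$\sum_iP_i(s,f)P(s+e_i,f)=P(s,f),\tag{4a}$$

$$\sum_iP_i(s,f)P(s,f+e_i)=P(s,f).\tag{4b}$$

*Proof.* Let $u(D)$ be the expected increment of $P$. It is affine in $D$, and its coordinates sum to zero. By (1) and continuity, $D\cdot u(D)\ge0$ on $[0,1]^M$. Take $D=d\mathbf 1+\varepsilon v$ with $0<d<1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $v\cdot u(d\mathbf 1)\ge0$ for every $v$, so $u(d\mathbf 1)=0$. Now let $d\to1$ and $d\to0$. ∎

REMARK 2. By (4), a coordinate that reaches zero stays there with probability one. An algorithm that can reach $P_j=0$ therefore has linear regret whenever coin $j$ is best. *From now on we assume that $P(s,f)\in S_M^0$ for all $(s,f)$*, unless the boundary is explicitly allowed.

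REMARK 3. Fix $f$. Starting from any $s$, draw labels one after another with probabilities $P(s,f)$, adding each label to $s$. If $M=2$, then (4a) is equivalent to (3). Interchanging two adjacent labels then leaves the probability of a string unchanged, so the labels are exchangeable (compare [15]). By (4b), the same holds with the roles of $s$ and $f$ reversed.

The next proposition bounds the penalty that can be imposed if order independence and absolute expediency are to last for $N$ stages.

PROPOSITION 2. *Let $\pi(f)\in S_M$ be defined for $|f|\le N$. Suppose that for $|f|<N$*

$$\sum_i\pi_i(f)\pi(f+e_i)=\pi(f),\qquad \pi_j(f+e_i)\ge\pi_j(f)\quad(j\ne i).$$

*Then $\pi_i(0)-\pi_i(e_i)\le1/N$ for every $i$.*

*Proof.* Define a Markov chain $(X_k,A_k)$, $0\le k\le N$, starting at $(0,i)$. From $(X,A)$ it moves

- to $(X+e_j,A)$ with probability $\pi_j(X)$, for each $j\ne A$;
- to $(X+e_A,j)$ with probability $\pi_j(X+e_A)-\pi_j(X)$, for each $j\ne A$;
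- to $(X+e_A,A)$ with probability $\pi_A(X+e_A)$.

These numbers are nonnegative and sum to one. Put $Y_k=X_k+e_{A_k}$. Given the past, $X_k$ increases by $e_j$ with probability $\pi_j(X_k)$, and $Y_k$ increases by $e_j$ with probability $\pi_j(Y_k)$, for every $j$. Hence $\pi(X_k)$ and $\pi(Y_k)$, $0\le k\le N-1$, are martingales, and

$$E[X_N]=N\pi(0),\qquad E[Y_N]=e_i+N\pi(e_i).$$

Since $Y_N\ge X_N$ in every coordinate, $1+N\pi_i(e_i)\ge N\pi_i(0)$. ∎

REMARK 4. The bound is asymptotically exact. Choose the coin by drawing from an urn of $N+1$ balls, $b_j$ of them marked $j$, and remove the ball after a failure. Then $\pi_j(f)$ is proportional to $\max(b_j-f_j,0)$, and the hypotheses hold. If $b_i=1$, the first penalty of coin $i$ is $1/(N+1)$.

THEOREM 1. *An order independent, absolutely expedient algorithm of reward-penalty type ignores failures: $P(s,f)=P(s,0)$ for all $s,f$. In particular, such an algorithm that does not react to successes is constant.*

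*Proof.* By (2) and (4b), Proposition 2 applies to $\pi=P(s,f+\cdot)$ for every $N$. Hence $P_i(s,f+e_i)\ge P_i(s,f)$. By (2), no other coordinate decreases either, so $P(s,f+e_i)=P(s,f)$. ∎

COROLLARY 1. *No strongly absolutely expedient algorithm of [1] with $\theta<1$ has commuting operators.*

*Proof.* Suppose the operators commute, and start in the open edge joining $e_1$ and $e_2$. By Remark 2 and $\theta<1$, the process stays in this open edge. Theorem 1, with $M=2$, shows that a failure of coin 1 or 2 fixes each of its points.

Generate the exchangeable success labels of Remark 3. The accompanying vectors $P$ form a bounded martingale, whose limit is the parameter in de Finetti's representation. The conditional variances of its increments are summable. Since the operators are continuous, a limit in the open edge would be fixed by both success operators. The expected gain would vanish there, contrary to strong absolute expediency. So the limit is a vertex, and the labels are all equal with probability one. But the string $1,2$ has positive probability, a contradiction. ∎

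For algorithms of reward-penalty type we may now write $P(s)$. Conversely, suppose $P(s)$ satisfies (2) and (4a), and put $F_{ij}=P_i(s)[P_j(s)-P_j(s+e_i)]\ge0$ for $i\ne j$. Then (4a) reads $\sum_{j\ne i}F_{ij}=\sum_{j\ne i}F_{ji}$. As in [1], the expected increment of $\eta$ is

$$\sum_{i\ne j}F_{ij}\,d_i(d_i-d_j)=\tfrac12\sum_{i\ne j}F_{ij}(d_i-d_j)^2\ge0,$$

so the algorithm is absolutely expedient.

EXAMPLE 1. *Pólya's urn*, reinforced at successes only, is

$$P_i(s)=\frac{1+s_i}{M+|s|}.\tag{5}$$

It satisfies (2), (3) and (4a).

EXAMPLE 2. Let $M=3$ and $Z=3+|s|$, and put

$$P_1=\frac{1+s_1}{Z},\qquad P_2=\frac{1+s_2+P_1/2}{Z},\qquad P_3=\frac{1+s_3-P_1/2}{Z}.$$

Equation (4a) holds for the first coordinate, and hence for the other two. A success changes $P_1/2$ by less than $1/(2Z)$, while every $P_j\ge1/(2Z)$; this gives (2). Equation (3) fails for coins 1 and 2. Thus detailed balance is a real restriction when $M\ge3$.

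## 4. RATE OF LEARNING

Fix an admissible $D$, a coin $j\ge2$, and an order independent, absolutely expedient algorithm of reward-penalty type. We treat three cases together, each with its own constant $\lambda\ge1$ and exponent $r$.

| Case | Hypothesis | $\lambda$ | $r$ |
|---|---|---|---|
| (i) | detailed balance | $1$ | $d_j/d_1$ |
| (ii) | step length at most $\theta$, $0<\theta<1$ | $\frac1\theta\log\frac1{1-\theta}$ | $d_j/(\lambda d_1)$ |
| (iii) | $d_j>d_1/2$ | $1$ | $2-d_1/d_j$ |

Put $a=1-r$ and $\gamma=d_j/(\lambda d_1-d_j)$. In cases (i) and (ii) we have $a\gamma=r$. In case (iii) we have $a\gamma=1$ and $\gamma>1$. In all cases

$$0<r\le d_j/d_1,\qquad r\le a\gamma\le1,\qquad a(1+\gamma)\ge1,\qquad d_j(1+\gamma)=\lambda d_1\gamma.\tag{6}$$

For a list $x=(x_0,\ldots,x_{m-1})$ of positive numbers define

$$W(x)=\Big(\sum_{l<m}x_l^\gamma\Big)^{a},\qquad w_l=\frac{x_l^\gamma}{\sum_{h<m}x_h^\gamma},$$

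with $W=0$ for the empty list. We first estimate the effect of lengthening the list and of rescaling its entries.

PROPOSITION 3. *Let $m\ge1$ and $0<x_0\le\cdots\le x_m$, and write $x=(x_0,\ldots,x_{m-1})$. Then*

$$x_m\big[W(x_0,\ldots,x_m)-W(x)\big]\ \ge\ a(1+\gamma)\,W(x)\sum_{l<m}w_l(x_{l+1}-x_l).\tag{7}$$

*For any positive $t_0,\ldots,t_{m-1}$,*

$$W(x)-W(t_0x_0,\ldots,t_{m-1}x_{m-1})\ \le\ a\gamma\,W(x)\sum_{l<m}w_l\log(1/t_l).\tag{8}$$

*In case (iii), $\log(1/t_l)$ in (8) may be replaced by $1-t_l$.*

*Proof.* Both sides of (7) are homogeneous of degree $1+a\gamma$, so take $x_m=1$. For $0<y\le1$ and $g\ge0$,

$$y^\gamma\big[(1+g)^{1+\gamma}-1\big]\le(y+g)^{1+\gamma}-y^{1+\gamma}.$$

Indeed, both sides vanish at $g=0$, and their derivatives in $g$ are ordered because $y(1+g)\le y+g$. Apply this with $y=x_l$ and $g=g_l=x_{l+1}-x_l$, and sum over $l<m$. The right sides telescope to at most 1. With $\Psi=\sum_{l<m}x_l^\gamma$, Jensen's inequality gives

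$$1+\frac1\Psi\ \ge\ \sum_lw_l(1+g_l)^{1+\gamma}\ \ge\ \Big(1+\sum_lw_lg_l\Big)^{1+\gamma}.$$

Raise this to the power $a$. Since $a(1+\gamma)\ge1$, Bernoulli's inequality yields (7).

Rescaling the entries multiplies $W$ by

$$\Big(\sum_lw_lt_l^\gamma\Big)^a\ \ge\ \exp\Big(a\gamma\sum_lw_l\log t_l\Big)\ \ge\ 1+a\gamma\sum_lw_l\log t_l ,$$

which proves (8). In case (iii) the factor is $(\sum_lw_lt_l^\gamma)^{1/\gamma}\ge\sum_lw_lt_l$. ∎

Let $s^l$ denote the vector $s$ with its $j$th coordinate replaced by $l$. Consider the function

$$\phi(s)=W\big(P_j(s^0),\ldots,P_j(s^{m-1})\big),\qquad m=s_j.\tag{9}$$

The states $s^l$ need not have been visited. Order independence allows us to compare them with the present state, and (4a) holds at each of them.

PROPOSITION 4. *In each of the three cases $\phi$ is subregular, that is,*

$$\sum_id_iP_i(s)\big[\phi(s+e_i)-\phi(s)\big]\ge0\qquad\text{for all }s.$$

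*Proof.* If $m=0$, then $\phi(s)=0$ and the claim is clear. Otherwise put

$$x_l=P_j(s^l),\qquad t_{il}=P_j(s^l+e_i)/x_l\quad(i\ne j).$$

By (2), $0<t_{il}\le1$, the $x_l$ are nondecreasing in $l$, and $P_i(s^l)$ is nonincreasing in $l$ for $i\ne j$. The $j$th coordinate of (4a) at $s^l$, divided by $x_l$, is

$$\sum_{i\ne j}P_i(s^l)(1-t_{il})=x_{l+1}-x_l.\tag{10}$$

A success of coin $i\ne j$ multiplies the $l$th entry in (9) by $t_{il}$. We claim that

$$P_i(s)\big[\phi(s)-\phi(s+e_i)\big]\le\lambda a\gamma\,\phi(s)\sum_{l<m}w_lP_i(s^l)(1-t_{il}).\tag{11}$$

In case (i), equation (3) gives $P_i(s)\le P_i(s^{l+1})=t_{il}P_i(s^l)$. Then (11) follows from (8) and $t\log(1/t)\le1-t$.

In case (ii), use (8), the bound $P_i(s)\le P_i(s^l)$, and the inequality $\log(1/t)\le\lambda(1-t)$, which holds on $[1-\theta,1]$ by convexity.

In case (iii), use $P_i(s)\le P_i(s^l)$ and the last assertion of Proposition 3.

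Multiply (11) by $d_i\le d_1$ and sum over $i\ne j$. By (10), the expected loss in $\phi$ caused by the other coins is at most

$$\lambda d_1a\gamma\,\phi(s)\sum_{l<m}w_l(x_{l+1}-x_l).$$

A success of coin $j$ has probability $d_jx_m$ and appends $x_m$ to the list. By (7), the expected gain from it is at least

$$d_ja(1+\gamma)\,\phi(s)\sum_{l<m}w_l(x_{l+1}-x_l).$$

The two bounds are equal by (6). ∎

We can now prove the main results.

THEOREM 2. *For every order independent, absolutely expedient algorithm of reward-penalty type with values in $S_M^0$, every admissible $D$, and every $j\ge2$, in each of the cases (i)–(iii),*

$$N_j(n)\ge p_j^2\,(d_1n)^r\qquad\text{for all }n\ge1.\tag{12}$$

*Proof.* After the first toss, $E[\phi(s(1))]=d_jp_j^{1+a\gamma}\ge d_jp_j^2$. By Proposition 4, $E[\phi(s(n))]\ge d_jp_j^2$ for all $n\ge1$. Every entry in (9) is at most $P_j(s)$, so

$$\phi(s)\le s_j^{\,a}P_j(s)^{a\gamma}\le s_j^{\,1-r}P_j(s)^r .$$

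Now $E[s_j(n)]=d_jN_j(n)$ and $E[P_j(n)]=N_j(n+1)-N_j(n)$. Hölder's inequality therefore gives

$$d_jp_j^2\le\big[d_jN_j(n)\big]^{1-r}\big[N_j(n+1)-N_j(n)\big]^r .$$

Using the convexity of $y^{1/r}$, then this inequality, and then (6), we obtain

$$N_j(n+1)^{1/r}-N_j(n)^{1/r}\ \ge\ \frac1r N_j(n)^{1/r-1}\big[N_j(n+1)-N_j(n)\big]\ \ge\ \frac{d_j}{r}p_j^{2/r}\ \ge\ d_1p_j^{2/r}.$$

Also $N_j(1)^{1/r}=p_j^{1/r}\ge d_1p_j^{2/r}$. Summation gives (12). ∎

Case (iii) places no further condition on the algorithm. It shows that no algorithm of this class has subpolynomial regret for all $D$. Case (ii) recovers the exponent $d_j/d_1$ without detailed balance when the steps die out, as they do in Example 2.

COROLLARY 2. *If an algorithm as in Theorem 2 satisfies $P_h(s+e_i)/P_h(s)\to1$ as $|s|\to\infty$ for all $h\ne i$, then*

$$\liminf_{n\to\infty}\frac{\log N_j(n)}{\log n}\ge\frac{d_j}{d_1}\qquad(j\ge2).$$

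*Proof.* Given $\theta\in(0,1)$, the algorithm $P(Ke_1+\cdot)$ has step length at most $\theta$ for large $K$. The state $Ke_1$ is reached at stage $K$ with positive probability. Apply case (ii) from there, and let $\theta\to0$. ∎

For two coins, the restriction to reward-penalty type can be removed as well.

THEOREM 3. *Let $M=2$. Every order independent, absolutely expedient algorithm with values in $S_2^0$ satisfies, for all admissible $D$ and all $n\ge1$,*

$$R(n)\ge(d_1-d_2)\,p_2^2\,(d_1n)^{d_2/d_1}.$$

*Proof.* At a state $(s,f)$ write $x=P_2(s,f)$ and

$$g=P_2(s+e_2,f)-x,\qquad b=P_2(s,f+e_2)-x.$$

We first show that

$$0\le b\le g.\tag{13}$$

By (4), the expected increment of $\eta$ is $x(g-b)(d_1-d_2)^2$, so $b\le g$. Next, generate the exchangeable failure labels of Remark 3. The indicators of label 2 have pairwise covariance $xb$. The variance of the sum of $N$ of them is

$$Nx(1-x)+N(N-1)xb.$$

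This is nonnegative for every $N$, so $b\ge0$.

Take $j=2$ and the constants of case (i). Define $\phi(s,f)$ by (9), with entries $x_l=P_2(s^l,f)$. For fixed $f$, the function $P(\cdot,f)$ satisfies (4a) and (3). Since $g\ge0$, it also satisfies the first inequality in (2). Proposition 4 therefore shows that successes contribute a nonnegative amount to the expected increment of $\phi$.

Consider failures, assuming $m\ge1$, since otherwise they leave $\phi=0$. Let $b_l$ be the value of $b$ at $(s^l,f)$. A failure of coin 2 multiplies $x_l$ by $(x_l+b_l)/x_l$. By (4b), a failure of coin 1 multiplies it by $(1-x_l-b_l)/(1-x_l)$. By (8), failures contribute at least

$$r\,\phi(s,f)\sum_{l<m}w_l\left[c_2x_m\log\frac{x_l+b_l}{x_l}+c_1(1-x_m)\log\frac{1-x_l-b_l}{1-x_l}\right].$$

By (13), $x_l+b_l\le x_{l+1}\le x_m$. Since $\log t\ge1-1/t$, the bracket is at least

$$c_2\frac{x_mb_l}{x_l+b_l}-c_1\frac{(1-x_m)b_l}{1-x_l-b_l}\ \ge\ (c_2-c_1)b_l\ \ge\ 0 .$$

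Thus $\phi(s(k),f(k))$ is a submartingale, and the proof of Theorem 2 applies unchanged. ∎

## 5. ATTAINMENT OF THE BOUND

The growth exponent of the urn (5) is known [10–12]. We include a short proof of the bound in expectation needed for comparison with Section 4.

PROPOSITION 5. *For the algorithm (5), every admissible $D$, every $j\ge2$ and every $n\ge1$,*

$$N_j(n)\le\frac{d_1}{d_j(d_1-d_j)}\,n^{d_j/d_1}.$$

*Proof.* Let $\rho=d_j/d_1$ and

$$H(s)=(1+s_j)\prod_{l=1}^{s_1}\Big(1-\frac\rho l\Big).$$

The expected increment of $H$ is $H(s)(d_j-\rho d_1)/(M+|s|)=0$, so $E[H(s(n))]=1$. We have $s_1(n)\le n$, and $1-\rho/l\ge(1-1/l)^\rho$ for $l\ge2$. Hence the product is at least $(1-\rho)n^{-\rho}$. It follows that

$$d_jN_j(n)=E[s_j(n)]\le\frac{n^\rho}{1-\rho}.\qquad∎$$

For two coins, the least possible order of regret is therefore exactly $n^{d_2/d_1}$, at every admissible $D$. Among reward-penalty algorithms in detailed balance, the least possible order of $N_j(n)$ is $n^{d_j/d_1}$. The single algorithm (5) attains it for all $j\ge2$ and all $D$.

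REMARK 5. For $M\ge3$ the exponent $d_2/d_1$ can fail without (2). Run the two-coin urn on coin 1 and on a fair mixture of coins 2 and 3. This algorithm is order independent and satisfies (1) and (3). By Proposition 5, its regret is $O(n^{(d_2+d_3)/(2d_1)})$.

## 6. CONCLUSIONS

An absolutely expedient reward-penalty algorithm can learn from failure only by depending on the order of its observations. For two coins, order independence and absolute expediency together force regret of order at least $n^{d_2/d_1}$, although each separately permits logarithmic or nearly logarithmic regret. For reward-penalty algorithms with more coins, the same exponent is exact under detailed balance, and also when the steps die out. When neither condition holds we have proved only the smaller exponents of cases (ii) and (iii), and the exact exponent remains open.
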